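\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\textbf{Input Size and Capacity Loss for Poissonized Coupon-Collector Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the capacity lost by a coupon-collector channel when at most $K$ inputs may be used. The input is a $k$-subset of $m$ symbols, and its members are sampled a Poisson number of times with fixed mean $\gamma$. As $m$ and $K$ grow, with $k/m$ tending to a limit in $(0,1)$ and $K$ at most polynomial in $m$, the least possible loss has order $1/K$. In this regime, balanced designs can improve on random selection by at most a constant factor, even with unequal input probabilities.

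\noindent For $k=m/2$ and $m^{s-1}\ll K\ll m^s$, where $s$ is a fixed positive integer, the loss is at least $(2\log2-1-o(1))K^{-1}\sum_{j\ge2s}\gamma^j/j!$. When $K$ is asymptotic to a power of two, rebalanced binary linear codes attain this bound at every fixed budget. The optimal constant thus drops by two terms of the exponential series each time $K$ passes a power of $m$.

\noindent We also show that the condition on $K$ is necessary. A family attaining the bound must be approximately closed under binary addition, which forces its size to be asymptotic to a power of two.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a hidden subset of an alphabet, read by drawing its members at random with replacement. If only a limited number of subsets may serve as inputs, \emph{two} questions arise: i) how much information must be given up, and ii) which families give up the least? Gorle and Weissman~\cite{gw} expressed the loss of any given input distribution through its subset marginals, and showed that combinatorial designs cancel its leading terms at small observation budgets. We ask how small the loss can be made at a fixed budget when the alphabet is large.

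\noindent Let $S\sim P$ be a $k$-subset of $[m]=\{1,\dots,m\}$. The record $Y_\gamma$ consists of a Poisson number of independent uniform draws from $S$, with mean count $\gamma$. Write $\mathsf C_{m,k}(\gamma)=\max_PI_P(S;Y_\gamma)$, and define
\[
\Delta_P(\gamma)=\mathsf C_{m,k}(\gamma)-I_P(S;Y_\gamma),\qquad
\Delta_K^*(\gamma)=\min_{|\operatorname{supp}P|\le K}\Delta_P(\gamma).
\]
For $m=2k$, a fixed integer $s\ge1$, and $m^{s-1}\ll K\ll m^s$, our central result is that
\begin{equation}\label{eq:main}
K\Delta_K^*(\gamma)\longrightarrow(2\log2-1)\,\Psi_s(\gamma),
\qquad \Psi_s(x)\triangleq\sum_{j\ge2s}\frac{x^j}{j!},
\end{equation}
holds if and only if $K$ is asymptotic to a power of two. The right side is an asymptotic lower bound for every $K$ in this range. Here $a\ll b$ means $a/b\to0$ as $m\to\infty$, and information is measured in nats.

\subsection{Main results and scope}

There are three parts: i) a lower bound at every limiting density, ii) a matching construction at density one half, and iii) a characterization of the support sizes for which the two meet.

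Suppose that $k/m\to p\in(0,1)$ and $1\ll K\ll m^s$. We bound $K\Delta_K^*(\gamma)$ below by an explicit positive constant, and show that random selection keeps it bounded above (Section~\ref{sec:lower}). Hence $\Delta_K^*(\gamma)=\Theta(1/K)$.

At $k=m/2$, the construction uses a linear code whose short dependencies are absent and whose longer dependencies are no more frequent than chance. A rebalancing step turns its words into sets of size exactly $k$ while preserving the cancellation of low-order terms to the precision required (Section~\ref{sec:upper}). Conversely, equality in the lower bound forces an approximate group structure on the inputs (Section~\ref{sec:rigid}).

All limits keep $\gamma$ and $s$ fixed. We do not determine the optimal constant for $p\ne1/2$, for $K$ comparable to an integer power of $m$, or for $K$ away from powers of two.

\subsection{Relation to prior work}

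The coupon-collector channel, including restricted input families, was studied for DNA storage in~\cite{sokolovskii}. Our starting point is the deficit identity of~\cite[Section~7.4]{gw}. That paper shows that, for $t<k$, a fixed prior has deficit $O(\gamma^{t+1})$ as $\gamma\downarrow0$ exactly when it is a weighted $t$-design, and that second-order agreement needs at least $m$ inputs. It evaluates the deficit of particular designs but does not minimize it over families of a given size.

The size of exact designs has a long history. Ray-Chaudhuri and Wilson~\cite{rw} proved that a $2s$-design with $2s\le k\le m-s$ has at least $\binom ms$ blocks. Weighted $2$-designs with small support appear in~\cite{wynn,foody} and, more recently, in private estimation~\cite{pan}. Designs of polynomial size exist for every fixed strength~\cite{klp}. These results concern when an imbalance vanishes. The formula \eqref{eq:main} measures the imbalance that remains, and its steps occur at the Ray-Chaudhuri--Wilson scales. Our construction does not require exact designs of those sizes and does not produce them.

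The quadratic part of our lower bound uses Delsarte's positive definite kernels~\cite{delsarte}, in the manner of correlation and energy bounds~\cite{welch,yudin,cohnzhao}. Passing to relative entropy needs a further argument, because the usual factor $1/2$ relating it to $\chi^2$ divergence is incorrect for the optimal families. The code combines the BCH construction of limited independence~\cite{abi} with Alon's pseudorandom triangle-free graphs and their extension to longer odd cycles~\cite{alon,alonkahale}. The last step of the equality proof adapts the classical argument that an almost closed set is close to a subgroup~\cite{fournier}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:lower}--\ref{sec:rigid} prove the three results, and Sections~\ref{sec:overview} and~\ref{sec:discussion} evaluate and discuss them. The appendices prove two combinatorial lemmas.

\section{Coupon-collector model and subset imbalance}\label{sec:model}

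Throughout, $m\to\infty$ along a sequence with $k/m\to p\in(0,1)$, and $\beta=(1-p)/p$. Priors may depend on $m$. Unless stated otherwise, the index $r$ is fixed. Implied constants may depend on fixed parameters, but not on $m$ or the prior. We write $(a)_r=a(a-1)\cdots(a-r+1)$.

\noindent Let $U$ be uniform on all $k$-subsets. For a set $T$ of size $r$, define
\[
L(T)\triangleq\frac{P(T\subseteq S)}{U(T\subseteq S)}=\frac{(m)_r}{(k)_r}P(T\subseteq S).
\]
Let $T_r$ consist of the first $r$ symbols of a uniformly random ordering of $[m]$, and put
\[
L_r=L(T_r),\qquad d_r=\E\,\varphi(L_r),\qquad \chi_r=\E(L_r-1)^2,
\]
where $\varphi(x)=x\log x-x+1$. The deficit identity of~\cite[Section~7.4]{gw} states that
\begin{equation}\label{eq:deficit}
\Delta_P(\gamma)=\sum_{r=1}^kw_rd_r,\qquad
w_r=\binom kr(1-e^{-\gamma/k})^re^{-\gamma(k-r)/k}.
\end{equation}
The weights satisfy $w_r\le\gamma^r/r!$ and $w_r\to e^{-\gamma}\gamma^r/r!$.

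If $T_r\subseteq S$, the next symbol lies in $S$ with probability $(k-r)/(m-r)$. Thus $(L_r)$ is a martingale with $L_0=1$, and both $d_r$ and $\chi_r$ are nondecreasing in $r$. Also,
\begin{equation}\label{eq:step}
0\le L_{r+1}\le\frac{m-r}{k-r}L_r,
\end{equation}
so $L_r=O(1)$. The function
\[
h(x)\triangleq\frac{\varphi(x)}{(x-1)^2}=\int_0^1\frac{1-u}{1+u(x-1)}\,du
\]
is continuous, positive, and strictly decreasing on $[0,\infty)$, with $h(0)=1$. Consequently $d_r\le\chi_r$ for all $r$, and $\chi_r=O(d_r)$ for fixed $r$.

\noindent For independent inputs $S,S'$, let
\[
\rho=\frac{|S\cap S'|-k^2/m}{k(1-k/m)}\in[-1,1]
\]
be the correlation of their indicator vectors. The notation $\E_P$ or $\E_U$ specifies their common law. Expanding $L_r^2$ gives
\begin{equation}\label{eq:kernel}
\chi_r=\E_Pg_r(\rho)-1,\qquad
g_r(\rho)=\frac{(m)_r}{(k)_r^2}\,(|S\cap S'|)_r,\qquad \E_Ug_r(\rho)=1.
\end{equation}
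The polynomial $g_r$ has degree $r$, and its coefficients converge to those of $(1+\beta\rho)^r$. Under $U$, the intersection size is hypergeometric. Its central limit theorem and Hoeffding's inequality~\cite{hoeffding} imply that every moment of $\sqrt m\,\rho$ converges to the corresponding standard Gaussian moment.

\begin{lemma}[Moment comparison]\label{lem:moment}
For each fixed $l\ge1$,
\begin{equation}\label{eq:moment}
\E_P\rho^l-\E_U\rho^l=(\beta^{-l}+o(1))\chi_l+O(\chi_{l-1}).
\end{equation}
For each fixed $s\ge1$, there is $C=C(p,s)$ such that, for all large $m$,
\begin{equation}\label{eq:dominate}
\chi_r\le C^r(\chi_{2s}+m^{-s})\qquad\text{for all }1\le r\le k.
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho^l$ as a linear combination of $g_0,\dots,g_l$. The coefficients are bounded, and that of $g_l$ tends to $\beta^{-l}$. Equation~\eqref{eq:kernel} then gives \eqref{eq:moment}.

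For $l\le2s$, the left side of \eqref{eq:moment} is therefore $O(\chi_{2s})$. For every $l>2s$, its absolute value is at most $\E_P\rho^{2s}+\E_U\rho^{2s}=O(\chi_{2s}+m^{-s})$. Each factor $|S\cap S'|-i$ of $g_r$ is affine in $\rho$, with absolute coefficients summing to at most $2k$. Since $(k)_r\ge(k/e)^r$, the absolute coefficients of $g_r$ sum to at most $(2e^2m/k)^r$. Expanding $\chi_r=\E_Pg_r-\E_Ug_r$ in monomials proves \eqref{eq:dominate}.
\end{proof}

\section{A lower bound at every density}\label{sec:lower}

Fix an integer $s\ge1$, and define
\[
\kappa_p\triangleq h(1/p),\qquad B_r\triangleq\sum_{j=2s}^r\binom rj\beta^j,
\]
with $B_r=0$ for $r<2s$. In particular, $\kappa_{1/2}=2\log2-1$. The factorial moments of the Poisson law give
\begin{equation}\label{eq:poisson}
\sum_{r\ge0}e^{-\gamma}\frac{\gamma^r}{r!}B_r=\Psi_s(\beta\gamma).
\end{equation}

\begin{theorem}[Unavoidable information deficit]\label{thm:lower}
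Fix $\gamma>0$. If $k/m\to p\in(0,1)$ and $1\ll K\ll m^s$, then
\begin{equation}\label{eq:lower}
\boxed{\liminf_{m\to\infty}K\Delta_K^*(\gamma)\ge\kappa_p\Psi_s(\beta\gamma).}
\end{equation}
\end{theorem}

\noindent We first bound $\chi_r$ from below, and then compare $d_r$ with $\chi_r$.

\subsection{Quadratic imbalance and support size}

\begin{lemma}[Quadratic bound]\label{lem:quadratic}
If $P$ has at most $K\ll m^s$ inputs, then $K\chi_r\ge B_r-o(1)$.
\end{lemma}

\begin{proof}
Assume $r\ge2s$. Let $Q_0=1,Q_1,\dots$ be the orthogonal polynomials of $\rho$ under $U$, normalized by $Q_j(1)=1$. Each matrix $(Q_j(\rho(S,S')))_{S,S'}$ is positive semidefinite, being a positive multiple of a primitive idempotent of the Johnson scheme~\cite{delsarte}. The matrix associated with $g_r$ is a Gram matrix, so $\E_U[g_rQ_j]\ge0$. Hence $g_r=\sum_jc_jQ_j$ with $c_0=1$ and all $c_j\ge0$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree below $2s$. Discarding the nonnegative terms $c_j\E_PQ_j$ with $1\le j<2s$ gives
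\[
\chi_r\ge\E_PG(\rho),\qquad G=g_r-\Pi g_r.
\]
Write the monomials of $g_r$ of degree at least $2s$ as $\rho^{2s}v_m(\rho)$. Then $G=\rho^{2s}v_m-\Pi(\rho^{2s}v_m)$. By Taylor's formula, $v_m$ converges coefficientwise to
\[
v(\rho)=2s\binom r{2s}\beta^{2s}\int_0^1(1-u)^{2s-1}(1+u\beta\rho)^{r-2s}\,du.
\]
This polynomial is strictly positive on $[-1/\beta,1]$, and $v(1)=B_r$. Every attainable correlation is at least $-k/(m-k)$, which tends to $-1/\beta$. Thus, for large $m$, we have $v_m\ge c>0$ at all attainable correlations.

The polynomial $\Pi(\rho^{2s}v_m)$ has $L^2$ norm $O(m^{-s})$ under $U$. Put $\xi=\sqrt m\,\rho$. The Gram matrix of $1,\xi,\dots,\xi^{2s-1}$ converges to its positive definite Gaussian counterpart. The coefficients of $\Pi(\rho^{2s}v_m)$ in this basis are therefore $O(m^{-s})$. It follows that $G(1)=B_r+o(1)$ and that
\[
G(\rho)\ge m^{-s}\bigl[c\,\xi^{2s}-C(1+|\xi|)^{2s-1}\bigr]\ge-C'm^{-s}
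\]
at every attainable correlation. Finally, $\Pr(S=S')\ge1/K$, so $\chi_r\ge(B_r-o(1))/K-C'm^{-s}$.
\end{proof}

\subsection{From quadratic imbalance to relative entropy}

Since $h$ decreases, a given quadratic imbalance costs less information when it comes from large values of $L_r$. Although $L_r$ can be as large as about $p^{-r}$, values above $1/p$ make a negligible contribution.

For any function $F$ of the input with $|F|\le1$, expansion of the square gives
\begin{equation}\label{eq:smooth}
\frac1m\sum_{z=1}^m\Bigl(\E_P\bigl[F(S)(\ind\{z\in S\}-k/m)\bigr]\Bigr)^2
\le\E_P|\rho|=O\bigl(\sqrt{\chi_2+1/m}\bigr),
\end{equation}
where the last step uses \eqref{eq:moment}.

\begin{lemma}[Effective range of the likelihood ratio]\label{lem:range}
If $\chi_2\to0$, then for every fixed $\epsilon>0$,
\[
\E\bigl[(L_r-1)^2\ind\{L_r>1/p+\epsilon\}\bigr]\le o(1)\,\chi_r.
\]
Consequently, $d_r\ge(\kappa_p-o(1))\chi_r$.
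\end{lemma}

\begin{proof}
Apply \eqref{eq:smooth} with $F(S)=\ind\{T_i\subseteq S\}$. For $i<r$, it shows that the conditional variance of $L_{i+1}$ given the first $i$ symbols is $o(1)$, uniformly over those symbols.

Let $\tau$ be the first index with $L_\tau>1+p\epsilon/4$. The martingale maximal inequality gives $\Pr(\tau\le r)=O(\chi_r)$. On this event, \eqref{eq:step} gives $L_\tau\le1/p+\epsilon/2$ for large $m$. By Chebyshev's inequality, the conditional probability of a further increase of $\epsilon/2$ by index $r$ is $o(1)$. Thus $\Pr(L_r>1/p+\epsilon)\le o(1)\chi_r$, and boundedness of $L_r$ proves the first claim.

On the complementary event, $\varphi(L_r)\ge h(1/p+\epsilon)(L_r-1)^2$. Letting $\epsilon\downarrow0$ after $m\to\infty$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take minimizing priors. It suffices to consider subsequences along which $K\Delta_P(\gamma)$ is bounded. By \eqref{eq:deficit}, we then have $\chi_2=O(d_2)=O(1/K)\to0$. The two lemmas give
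\begin{equation}\label{eq:each}
\liminf_{m\to\infty}Kd_r\ge\kappa_pB_r\qquad\text{for every }r.
\end{equation}
Fatou's lemma in \eqref{eq:deficit}, together with \eqref{eq:poisson}, proves \eqref{eq:lower}.
\end{proof}

\subsection{Comparison with random selection}

\begin{proposition}[Random input families]\label{prop:random}
Fix $\gamma>0$, let $k/m\to p\in(0,1)$, and let $K\to\infty$. If $P$ is the empirical law of $K$ independent draws from $U$, then
\[
K\,\E\Delta_P(\gamma)\longrightarrow\tfrac12(e^{\beta\gamma}-1).
\]
In particular, $\Delta_K^*(\gamma)=\Theta(1/K)$ whenever $K$ is also at most polynomial in $m$.
\end{proposition}

\begin{proof}
Each $L(T)$ is an average of $K$ independent bounded variables with mean one and variance $(m)_r/(k)_r-1$. Its third absolute central moment is $O(K^{-3/2})$. Since $\varphi(x)=\frac12(x-1)^2+O(|x-1|^3)$, we obtain $K\E d_r\to\frac12(p^{-r}-1)$. The bound $K\E d_r\le K\E\chi_r\le(em/k)^r$ holds for all $r\le k$, so dominated convergence applies in \eqref{eq:deficit}. Theorem~\ref{thm:lower} supplies the lower bound in the last assertion.
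\end{proof}

\section{Attaining the bound with half-size subsets}\label{sec:upper}

From now on, $m=2k$, so $\beta=1$. Write $\kappa=2\log2-1=\varphi(2)$. We identify a set with the sign vector $x\in\{\pm1\}^m$ that equals $+1$ on it, and write $x_A=\prod_{i\in A}x_i$.

\begin{theorem}[Asymptotically optimal input families]\label{thm:upper}
Suppose that $m=2k$, $m^{s-1}\ll K\ll m^s$, and $K/2^b\to1$ for some integers $b=b(m)$. There is a sequence of priors with at most $K$ inputs such that, for every fixed $\gamma>0$,
\begin{equation}\label{eq:upper}
\boxed{K\Delta_P(\gamma)\longrightarrow(2\log2-1)\Psi_s(\gamma).}
\end{equation}
\end{theorem}

\subsection{A linear code with few dependencies}

Put $N=2^b$. Given $a_1,\dots,a_m\in\F_2^b$, call a nonempty set $A\subseteq[m]$ a \emph{relation} if $\sum_{i\in A}a_i=0$. For $\omega\in\F_2^b$, define a codeword and its bias by
\[
x_i^\omega=(-1)^{\omega\cdot a_i},\qquad \eta(\omega)=\frac1m\sum_ix_i^\omega.
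\]
For nonempty $A$, the average of $x_A^\omega$ over all $\omega$ is one if $A$ is a relation and zero otherwise.

\begin{lemma}[Choice of columns]\label{lem:code}
If $m^{s-1}\ll N\ll m^s$, the vectors $a_i$ can be chosen so that every relation has size at least $2s$ and $\sum_{\omega\ne0}\eta(\omega)^{2s}\to0$.
\end{lemma}

\noindent Appendix~\ref{app:code} gives the construction. For this code, $\eta_*\triangleq\max_{\omega\ne0}|\eta(\omega)|\to0$. For $j$ independent uniform indices, the corresponding columns sum to zero with probability $N^{-1}\sum_\omega\eta(\omega)^j$. The indices are distinct with probability $1-o(1)$, so for fixed $j\ge2s$,
\begin{equation}\label{eq:relations}
\Pr(T_j\text{ is a relation})\le\frac{1+o(1)}N.
\end{equation}
Fourier inversion also gives
\begin{equation}\label{eq:multiplicity}
\max_a\frac{|\{i:a_i=a\}|}m\le\frac1N+\eta_*=o(1).
\end{equation}

\subsection{Rebalancing the codewords}

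The nonzero codewords have nearly $k$ positive entries, whereas channel inputs need exactly $k$. The correction must change the subset likelihood ratios by $o(N^{-1/2})$ in mean-square norm, which can be far smaller than the biases. We achieve this with a correction whose mean effect is a polynomial of low degree.

\begin{lemma}[Polynomial rebalancing]\label{lem:balance}
Let $\ell$ be an integer with $\sqrt m\le\ell\ll m$. There is a random map $x\mapsto S(x)$ from sign vectors to $k$-sets with the following property. For each fixed $r$ and each $r$-set $T$, there is a polynomial $\Lambda_T(x)=\sum_{|A|\le r}\lambda_T(A)x_A$ such that, uniformly in $T$, $A$, and $x$:
\begin{itemize}
\item[(a)] $\lambda_T(\varnothing)=1$ and $\Lambda_T(1,\dots,1)=1$;
\item[(b)] $\lambda_T(A)=1+o(1)$ if $A\subseteq T$, and $\lambda_T(A)=O(m^{-|A\setminus T|})$ otherwise;
\item[(c)] if $|\sum_ix_i|\le\ell/2$, then $\operatorname{Var}\ind\{T\subseteq S(x)\}=o(1)$ and
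\[
\frac{(m)_r}{(k)_r}\Pr(T\subseteq S(x))=\Lambda_T(x)+O(m^re^{-\ell/32}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose a uniform $\ell$-set $R$, and put $\sigma=(\ell-\sum_{i\notin R}x_i)/2$. There are exactly $k-\sigma$ positive coordinates outside $R$. If $0\le\sigma\le\ell$, let $S(x)$ consist of these coordinates and a uniform $\sigma$-subset of $R$. Otherwise, declare failure and return a fixed $k$-set. With $u=|T\cap R|$, define for every $x$
\begin{equation}\label{eq:Lambda}
\Lambda_T(x)=\frac{(m)_r}{(k)_r}\,
\E_R\Biggl[\frac{(\sigma)_u}{(\ell)_u}\prod_{i\in T\setminus R}\frac{1+x_i}2\Biggr].
\end{equation}
This polynomial has degree at most $r$.

For (a), the sum of the bracketed expression over all $T$ is $\sum_u\binom\sigma u\binom{k-\sigma}{r-u}=\binom kr$. Vandermonde's identity is polynomial in $\sigma$, so this also holds in the failure case. Thus the average of $\Lambda_T(x)$ over $T$ is one for every $x$. By symmetry, neither $\lambda_T(\varnothing)$ nor $\Lambda_T(1,\dots,1)$ depends on $T$, so both equal one.

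For (b), fix $R$. The ratio $(\sigma)_u/(\ell)_u$ is a polynomial of degree $u$, with bounded coefficients, in $y=\ell^{-1}\sum_{i\notin R}x_i$. After reduction by $x_i^2=1$, the coefficient of $x_B$ in $y^d$ vanishes for $|B|>d$. Otherwise it is
\[
O\bigl(\ell^{-d}m^{(d-|B|)/2}\bigr)=O(\ell^{-|B|}).
\]
If $l=|A\setminus T|$, the coefficient of $x_A$ in the bracket is therefore $O(\ell^{-l})$, and it vanishes unless $u\ge l$. Since $\Pr(u\ge l)=O((\ell/m)^l)$, this gives $\lambda_T(A)=O(m^{-l})$. If $A\subseteq T$, the coefficient equals $2^{-r}$ on the event $u=0$, which has probability $1-o(1)$. The prefactor in \eqref{eq:Lambda} tends to $2^r$, proving (b).

For (c), failure requires $|\sum_{i\in R}x_i|>\ell/2$. The mean of this sum has absolute value at most $\ell^2/(2m)\le\ell/4$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} bounds the failure probability by $2e^{-\ell/32}$. The bracket is always $O(m^r)$, and in the absence of failure it equals $\Pr(T\subseteq S(x)\mid R)$. Finally, $\ind\{T\subseteq S(x)\}$ equals the constant $\prod_{i\in T}(1+x_i)/2$ unless failure occurs or $u\ge1$. This proves the variance bound.
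\end{proof}

\subsection{Evaluation of the deficit}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the code of Lemma~\ref{lem:code}, and take $\ell=\lceil\max\{\sqrt m,2\eta_*m\}\rceil$. Select $K'=\min\{K,N-1\}$ nonzero labels $\omega$ uniformly without replacement. Rebalance their codewords independently, and let $P$ be the empirical law of the resulting sets.

Fix an $r$-set $T$. By Lemma~\ref{lem:balance}(c), rebalancing contributes $o(1/N)$ to the variance of $L(T)$. Selecting the labels also contributes $o(1/N)$, because the sampling fraction $K'/(N-1)$ tends to one. By (a), the omitted zero label satisfies $\Lambda_T(x^0)-1=0$. Hence
\begin{equation}\label{eq:mean}
\E L(T)-1=\frac N{N-1}\sum_{A\text{ a relation}}\lambda_T(A)+O(m^re^{-\ell/32}).
\end{equation}

Now take $T=T_r$, and let $J\le2^r$ count the relations contained in $T$. By \eqref{eq:relations},
\begin{equation}\label{eq:J}
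\E J\le\frac{B_r+o(1)}N,\qquad \Pr(J\ge2)=o(1/N).
\end{equation}
To see the second estimate, name two distinct subsets $A,A'$ of $T$ so that $A'\not\subseteq A$. Condition on all symbols of $T$ except one in $A'\setminus A$. This decides whether $A$ is a relation, and \eqref{eq:multiplicity} bounds the conditional probability that $A'$ is one by $o(1)$.

The terms of \eqref{eq:mean} with $A\subseteq T$ total $(1+o(1))J$. Group the remaining terms according to $A_0=A\cap T$ and $l=|A\setminus T|\ge1$. There are boundedly many groups. By (b), each is $O(q)$, where $q$ is the fraction of $l$-sets $B\subseteq[m]\setminus T$ for which $A_0\cup B$ is a relation. Equation~\eqref{eq:multiplicity} gives $q=o(1)$ uniformly, and \eqref{eq:relations} gives $\E q=O(1/N)$. Thus $\E q^2=o(1/N)$. Combining these estimates yields
\begin{equation}\label{eq:close}
\E(L_r-1-J)^2=o(1/N),
\end{equation}
where the expectation includes the construction of $P$. By Markov's inequality and a diagonal choice, we can fix one realization for each $m$ so that \eqref{eq:close}, averaged over $T_r$ alone, holds for every fixed $r$. This choice does not involve $\gamma$.

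On $\{J=0\}$, use $\varphi(L_r)\le(L_r-1)^2$. On $\{J\ge1\}$, boundedness gives $|\varphi(L_r)-\varphi(1+J)|=O(|L_r-1-J|)$. Cauchy--Schwarz, \eqref{eq:J}, and \eqref{eq:close} then give
\[
d_r\le\varphi(2)\Pr(J=1)+o(1/N)\le\frac{\kappa B_r+o(1)}N.
\]
In particular, $\chi_{2s}=O(1/N)$. Since $m^{-s}\ll1/N$, \eqref{eq:dominate} gives $Nd_r\le C^r$ for all $1\le r\le k$, with a larger constant $C$. Dominated summation in \eqref{eq:deficit} gives $\limsup K\Delta_P(\gamma)\le\kappa\Psi_s(\gamma)$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\begin{remark}[Why does $2\log2-1$ appear?]
Random selection spreads the quadratic imbalance over small fluctuations of $L_r$, each charged at the rate $h(1)=1/2$. The linear code concentrates it on rare sets with $L_r$ close to $2$, where the rate is $h(2)\approx0.386$. Lemma~\ref{lem:range} rules out any further gain from larger values.
\end{remark}

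\section{Equality and powers of two}\label{sec:rigid}

A binary linear code has a power of two as its size. The next result shows that other constructions cannot avoid this restriction.

\begin{theorem}[Support sizes at equality]\label{thm:rigid}
Suppose that $m=2k$ and $1\ll K\ll m^s$. If $K\Delta_K^*(\gamma)\to\kappa\Psi_s(\gamma)$ for some fixed $\gamma>0$, then there are integers $b=b(m)$ such that
\begin{equation}\label{eq:rigid}
\boxed{K/2^b\longrightarrow1.}
\end{equation}
Consequently, the inequality \eqref{eq:lower} is strict for $m=2k$ whenever $\log_2K$ stays bounded away from the integers.
\end{theorem}

\noindent We use the following lemma, proved in Appendix~\ref{app:group}. Distances are Hamming distances divided by $m$.

\begin{lemma}[Approximate closure]\label{lem:group}
Let $0<\delta<1/10$, and let $\cA\subseteq\F_2^m$ be nonempty with pairwise distances at least $1/4$. Suppose that $a+a'$ is within $1/200$ of $\cA$ for all but $\delta^2|\cA|^2$ pairs $(a,a')\in\cA^2$. Then $(1-\delta)|\cA|\le2^b\le|\cA|/(1-6\delta)$ for some integer $b$.
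\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $P$ be minimizing priors.

\medskip\noindent\emph{Equality at each order.}
Every weight in \eqref{eq:deficit} has a positive limit. Equality in the sum and \eqref{eq:each} therefore force $Kd_r\to\kappa B_r$ for every $r$. Lemmas~\ref{lem:quadratic} and~\ref{lem:range} then give $K\chi_r\to B_r$. Since $B_{2s}=1$ and $B_{2s-1}=0$, \eqref{eq:moment} yields
\begin{equation}\label{eq:rho}
K\,\E_P\rho^{2s}\to1.
\end{equation}
For $\epsilon,\epsilon'\in(0,1)$, put $M=\E[(L_r-1)^2\ind\{L_r<2-\epsilon\}]$. Lemma~\ref{lem:range} gives
\[
d_r\ge h(2-\epsilon)M+h(2+\epsilon')(\chi_r-M)-o(1/K).
\]
Let $m\to\infty$ and then $\epsilon'\downarrow0$. Since $h(2-\epsilon)>\kappa$, we obtain $M=o(1/K)$. Thus all but $o(1/K)$ of $\chi_r$ comes from $|L_r-2|\le\epsilon$. As $L_r$ is bounded and $\epsilon$ is arbitrary,
\begin{equation}\label{eq:third}
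K\,\E(L_r-1)^3\to B_r.
\end{equation}

\noindent\emph{Third moments of parities.}
Let $x$ be the sign vector of $S$, and put $f(A)=\E_Px_A-\E_Ux_A$. Expanding $\prod_{i\in T_r}(1+x_i)/2$ gives
\begin{equation}\label{eq:parity}
L_r-1=\alpha_r\sum_{\varnothing\ne A\subseteq T_r}f(A),\qquad
\alpha_r=\frac{(m)_r}{2^r(k)_r}\to1.
\end{equation}
Index subsets of $T_r$ by their positions in the random ordering. M\"obius inversion in \eqref{eq:parity} gives $\E f(A)^2=O(1/K)$. By \eqref{eq:smooth}, applied to both $P$ and $U$, the conditional mean of $f(A')^2$ given all symbols of $T_r$ except one member of $A'$ is uniformly $o(1)$. Hence $\E[f(A)^2f(A')^2]=o(1/K)$ whenever $A'\not\subseteq A$.

By Cauchy--Schwarz, every mixed term in the cube of \eqref{eq:parity} has expectation $o(1/K)$. Equation~\eqref{eq:third} becomes
\[
\sum_{j=1}^r\binom rjK\,\E f(T_j)^3\longrightarrow\sum_{j=2s}^r\binom rj.
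\]
Induction on $r$ gives $K\,\E f(T_{2s+1})^3\to1$.

\medskip\noindent\emph{Products of inputs.}
Let $x,x',x''$ be independent with law $P$, and put $\zeta=m^{-1}\sum_ix_ix_i'x_i''$. For independent uniform indices $i_1,\dots,i_j$, set $F_j=\E_P[x_{i_1}\cdots x_{i_j}]$. Then
\[
\E F_j^2=\E_P\rho^j,\qquad \E F_j^3=\E\zeta^j.
\]
Complementation shows that $\E_Ux_A=0$ for odd $|A|$, so $F_{2s+1}$ agrees with $f$ on distinct indices. Tuples with a repeated index contribute at most
\[
O(1/m)\,\E F_{2s-1}^2=O(\chi_{2s-1}/m)=o(1/K)
\]
in absolute value to $\E F_{2s+1}^3$. Here we used \eqref{eq:moment} and $\E_U\rho^{2s-1}=0$. Thus $K\,\E\zeta^{2s+1}\to1$. On the other hand, for every value of $x''$,
\begin{equation}\label{eq:conditional}
\E[\zeta^{2s}\mid x'']=\E\bigl[F_{2s}^2\,x''_{i_1}\cdots x''_{i_{2s}}\bigm|x''\bigr]
\le\E_P\rho^{2s}=\frac{1+o(1)}K.
\end{equation}
The nonnegative variable $\zeta^{2s}(1-\zeta)$ consequently has mean $o(1/K)$. The event $\zeta<0.99$ therefore contributes only $o(1/K)$ to $\E\zeta^{2s+1}$, and
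\begin{equation}\label{eq:triples}
\Pr(\zeta\ge0.99)\ge\frac{1-o(1)}K.
\end{equation}

\noindent\emph{A separated family.}
The diagonal contribution to $\E_P\rho^{2s}$ is $\sum_SP(S)^2\ge1/K$. By \eqref{eq:rho}, it equals $(1+o(1))/K$, and the off-diagonal contribution is $o(1/K)$. The first fact gives $|\operatorname{supp}P|=(1-o(1))K$ and
\[
\sum_{S\in\operatorname{supp}P}(P(S)-1/K)^2=o(1/K).
\]
Hence $(1-o(1))K$ inputs have probability $(1+o(1))/K$, uniformly. By the second fact, only $o(K)$ pairs of distinct such inputs have $\rho>1/2$. Delete the members of those pairs. The remaining family $\cA$ has size $(1-o(1))K$, probability $1-o(1)$, and pairwise distances at least $1/4$.

By \eqref{eq:conditional} and Markov's inequality, triples with a member outside $\cA$ contribute $o(1/K)$ to \eqref{eq:triples}. Thus at least $(1-o(1))K^2$ triples in $\cA^3$ satisfy $\zeta\ge0.99$. In such a triple, the coordinatewise product $xx'$ is within $1/200$ of $x''$. Separation allows at most one $x''$ for each pair $(x,x')$. Identifying multiplication of signs with addition in $\F_2$, we may apply Lemma~\ref{lem:group} with $\delta\to0$. This proves \eqref{eq:rigid}. The final assertion follows by applying it to a subsequence attaining the limit inferior.
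\end{proof}

\section{Overview of results}\label{sec:overview}

The table gives the limit of $K$ times the deficit, in nats, for $m=2k$ and $K$ a power of two. The first row is the expected value under random selection, from Proposition~\ref{prop:random}. The others are the optimal values from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llrrr}
\toprule
\textbf{Input family} & \textbf{Limit} & $\gamma=1$ & $\gamma=2$ & $\gamma=4$\\
\midrule
Random, $K\to\infty$ & $(e^\gamma-1)/2$ & $0.859$ & $3.19$ & $26.8$\\
Optimal, $1\ll K\ll m$ & $\kappa\Psi_1(\gamma)$ & $0.277$ & $1.70$ & $19.2$\\
Optimal, $m\ll K\ll m^2$ & $\kappa\Psi_2(\gamma)$ & $0.0199$ & $0.408$ & $11.9$\\
Optimal, $m^2\ll K\ll m^3$ & $\kappa\Psi_3(\gamma)$ & $0.000624$ & $0.0473$ & $4.53$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion \& Conclusion}\label{sec:discussion}

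At a fixed budget and a limiting density in $(0,1)$, balancing a polynomially large input family changes the constant in the capacity loss while leaving its order at $1/K$. For half-size subsets, the gain is large at small budgets, where the optimal constant has order $\gamma^{2s}$ and that of random selection has order $\gamma$. At large budgets it is modest. For every fixed $s$, the ratio of the two limiting constants tends to $4\log2-2\approx0.773$.

The equality proof also explains why the arithmetic of $K$ matters. The least costly imbalance occurs when some parities are almost constant on the input family, and having enough such parities forces an approximate binary group. Finding the optimal constant between consecutive powers of two, and at other densities, remains open.

\appendix

\section{Construction of the columns}\label{app:code}

For a finite field $F$ of characteristic two, let $V_d(x)=(x,x^3,\dots,x^{2d-1})\in F^d$, with $V_0$ empty. We use two standard facts. By the BCH bound~\cite{ms}, the sum of $V_d(x)$ over a nonempty set of at most $2d$ nonzero elements is nonzero. By Weil's bound~\cite[Theorem~5.38]{ln}, every polynomial $q$ of odd degree $D$ satisfies
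\begin{equation}\label{eq:weil}
\Bigl|\sum_{x\in F}(-1)^{\Tr q(x)}\Bigr|\le(D-1)|F|^{1/2}.
\end{equation}
A nontrivial additive character of $F^d$, evaluated at $V_d(x)$, has the form $(-1)^{\Tr q(x)}$ with $q$ of odd degree at most $2d-1$.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose binary fields $F$ and $H$ with $m<|F|\le2m$, $|H|\to\infty$, and $|F|^{s-1}|H|^{2s-1}\le N$. This is possible because $m^{s-1}\ll N$. Identify $\F_2^b$ with $F^{s-1}\times H^{2s-1}\times\F_2^c$ for the appropriate $c\ge0$.

Following~\cite{alon,alonkahale}, divide the nonzero elements $u\in H$ into $H_0$ and $H_1$ according to $\Tr(u^{4s-1})$. By \eqref{eq:weil}, each part has size $(1/2+o(1))|H|$. Set
\[
a_i=\bigl(V_{s-1}(x_i),\ V_{2s-1}(u_i)+V_{2s-1}(v_i),\ z_i\bigr).
\]
Here $(x_1,\dots,x_m)$ is a uniform sequence of distinct nonzero elements of $F$. The variables $u_i\in H_0$, $v_i\in H_1$, and $z_i\in\F_2^c$ are uniform and independent of each other and of this sequence.

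The first component excludes relations of size at most $2s-2$. For a set of size $2s-1$, the second component sums $4s-2$ values of $V_{2s-1}$. After equal arguments are canceled in pairs, an odd number from $H_0$ remain. The BCH bound shows that this sum is nonzero. Every relation thus has size at least $2s$.

Now fix $2s$ distinct indices. If their $x_i$ were independent and uniform on $F$, character orthogonality and \eqref{eq:weil} would give probability $|F|^{-(s-1)}(1+O(1/|F|))$ for the first component to sum to zero. Conditioning on distinct nonzero values increases this probability by a factor of at most $1+o(1)$.

For the second component, write the indicators of $H_0,H_1$ on nonzero elements as $(1\pm(-1)^{\Tr(u^{4s-1})})/2$. Equation~\eqref{eq:weil} shows that each nontrivial character has mean $O(|H|^{-1/2})$ at $V_{2s-1}(u_i)$ and at $V_{2s-1}(v_i)$. Its mean at their sum is $O(1/|H|)$. The second component therefore sums to zero with probability $|H|^{-(2s-1)}(1+O(1/|H|))$. The third does so with probability $2^{-c}$. By independence, the chosen indices form a relation with probability at most $(1+o(1))/N$.

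Finally, for independent uniform indices $i_1,\dots,i_{2s}$,
\[
1+\sum_{\omega\ne0}\eta(\omega)^{2s}=N\Pr(a_{i_1}+\dots+a_{i_{2s}}=0).
\]
If some index repeats, fewer than $2s$ indices have odd multiplicity. The sum can then vanish only when all multiplicities are even, an event of probability $O(m^{-s})$. Averaging over the construction gives
\[
\E\sum_{\omega\ne0}\eta(\omega)^{2s}\le o(1)+O(Nm^{-s})=o(1).
\]
Some choice of columns therefore has both required properties.
\end{proof}

\section{Approximate closure and group size}\label{app:group}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Write $\|g\|$ for the Hamming weight of $g$ divided by $m$. Call $a\in\cA$ \emph{good} if $a+x$ is within $1/200$ of $\cA$ for all but at most $\delta|\cA|$ elements $x\in\cA$. At least $(1-\delta)|\cA|$ elements are good.

For good $a$, sending $x$ to the element of $\cA$ within $1/200$ of $a+x$ defines a partial map on $\cA$. Separation makes it well defined and injective. Suppose that $g$ is a sum of $n\le8$ good elements, with repetition allowed. Composing their maps gives a partial injection $\pi_g$, defined on at least $(1-n\delta)|\cA|$ points, such that
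\begin{equation}\label{eq:partial}
\|g+x+\pi_g(x)\|\le n/200.
\end{equation}
Its domain is nonempty. According as $\pi_g(x)=x$ or $\pi_g(x)\ne x$, we obtain
\begin{equation}\label{eq:gap}
\|g\|\le0.04\qquad\text{or}\qquad\|g\|\ge0.21.
\end{equation}

On sums of at most four good elements, declare $g\sim g'$ if $\|g+g'\|\le0.04$. By \eqref{eq:gap}, any two such sums at distance at most $0.08$ are related. In particular, $\sim$ is an equivalence relation.

For each such $g$, there are at least $(1-6\delta)|\cA|$ elements $x$ for which $\pi_g(x)$ is defined and both $x$ and $\pi_g(x)$ are good. By \eqref{eq:partial}, every class contains $x+x'$ for at least that many ordered pairs of good elements. There are consequently at most $|\cA|/(1-6\delta)$ classes. Distinct good elements lie in distinct classes, so there are at least $(1-\delta)|\cA|$.

Add two classes by choosing representatives that are sums of two good elements and taking the class of their sum. Changing the representatives moves the sum by at most $0.08$, so this operation is well defined. The two ways of adding three classes give vectors within $0.04$ of the sum of the three representatives, and hence within $0.08$ of each other. The operation is therefore associative. The class of zero is an identity, and every class is its own inverse. The classes form a finite vector space over $\F_2$, so their number is a power of two.
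\end{proof}

\end{document}
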